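# HOW MANY QUANTILES DOES A MEAN-REVERTING DIFFUSION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local composite quantile regression (CQR) estimates the parameter β in the model dX = βb(X)dt + σ(X)dW from q regression quantiles of the increments divided by b(X). Under mean reversion this divisor keeps crossing zero. We determine the effect on the estimator, for smooth coefficients, bounded and uniformly positive volatility, and sufficiently frequent sampling over a long span T.

With bandwidth h and the usual levels k/(q+1), the asymptotic variance is of order q/(Th), and there is an extra bias −m/q. The constant m depends only on b and σ at the zero of b. If m ≠ 0, then, apart from finitely many possible exceptional values of q, the estimator is consistent exactly when q → ∞ and q/(Th) → 0. The best rate it can guarantee is then T^(−2/7) instead of T^(−2/5). Moving the levels to (k−1/2)/q makes the extra bias smaller than every power of q and gives the rate T^(−2/5+ε) for any ε > 0.

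**Keywords:** Composite quantile regression, diffusion models, mean reversion, number of quantiles, rate of convergence.

## 1. Introduction

Composite quantile regression originates with Zou and Yuan (2008). Kai, Li and Zou (2010) developed its local version. For independent symmetric errors, under regularity conditions, they showed that each fixed number q of quantiles gives the least squares rate, and that the relative efficiency tends to one as q grows. Sun, Gai and Lin (2013) treated skewed errors by reweighting. Li Wei (n.d.) applied local CQR to a time-dependent drift and reported the same efficiencies as Kai et al., working with the Euler approximation and freezing the state within the smoothing window.

We consider the same model in rescaled time,

$$dX_s=\beta(s/T)\,b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad 0\le s\le T, \tag{1.1}$$

where $W$ is a standard Brownian motion and $X_0$ is fixed. As in Koo and Linton (2012), we let $T\to\infty$. On a bounded span Girsanov's theorem rules out consistent estimation of $\beta$.

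The estimator divides each increment by $b(X)$. In a mean-reverting model, such as Vasicek's, $b$ vanishes at the level to which the process returns. We ask how many quantiles should then be used, and what rate can be reached.

Two known facts bear on the question. Ratios of consecutive values of a Gaussian autoregression are Cauchy distributed, which led Hurwicz (1950) to their median; see also Zieliński (1999). This favours small $q$. However, the short-time median of a diffusion follows the Stratonovich drift rather than the Itô drift, and other percentiles have similar corrections (Armstrong and Brigo, 2018). This favours large $q$. We show that the two effects balance at the rate $T^{-2/7}$ when the constant $m$ in (2.5) is nonzero, and that shifting the levels by half a step almost removes the loss. We know of no earlier form of these results. Related work includes the normal limits of trimmed heavy-tailed sums of independent variables (Csörgő, Horváth and Mason, 1986) and median regression for equations with pure-jump noise (Kulyk and Masuda, 2026).

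Section 2 defines the estimator and gives its limit law. Section 3 derives the rates and compares them with weighted least squares. Section 4 contains the proofs.

## 2. Local estimation of the time-dependent parameter

We observe $x_i=X_{i\Delta}$ for $0\le i\le n$, where $T=n\Delta$. Fix $t_0\in(0,1)$. For a bandwidth $h$ and a kernel $K$, put $t_i=i/n$, $u_i=(t_i-t_0)/h$, $H=Th$, $N=nh$ and $w_i=K(u_i)/N$. The responses and quantile levels are

$$R_i=\frac{x_{i+1}-x_i}{\Delta\, b(x_i)},\qquad \tau_k=\frac{k-\alpha}{q+1-2\alpha},\quad 1\le k\le q, \tag{2.1}$$

with $\alpha\in[0,1)$ fixed. The usual levels have $\alpha=0$, and the midpoint levels have $\alpha=1/2$. With $\rho_\tau(z)=z(\tau-1\{z<0\})$, let $(\hat a_1,\dots,\hat a_q,\hat d)$ be any measurable minimizer of

$$\sum_{k=1}^q\sum_i w_i\,\rho_{\tau_k}(R_i-a_k-du_i). \tag{2.2}$$

The local linear CQR estimator is $\hat\beta(t_0)=q^{-1}\sum_k\hat a_k$. For $\alpha=0$ it is Li Wei's estimator.

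We place the zero of $b$ at the origin and make the following assumptions.

**(A1)** The functions $b$ and $\sigma>0$ are infinitely differentiable, and $b',\sigma,1/\sigma,\sigma',\sigma''$ are bounded. For some $\lambda>0$, $xb(x)\le-\lambda x^2$ for all $x$. The function $\beta\in C^2[0,1]$ is positive.

**(A2)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$.

**(A3)** The sequences $\Delta,h,q$ are deterministic, $\Delta\to0$ and $h\to0$. For some $\eta>0$, $H\ge\Delta^{-\eta}$ and $q(q+H)\le\Delta^{\eta-1}$.

For example, if $\Delta=T^{-3}$, then (A3) allows all $q\le T$ and $T^{-1/2}\le h\to0$. Assumption (A1) includes the Vasicek model but excludes square-root volatility.

Let

$$p_t(x)\propto\sigma^{-2}(x)\exp\Big\{2\beta(t)\int_0^x b/\sigma^2\Big\}$$

be the invariant density with the parameter frozen at $\beta(t)$, and let $\bar p=\int K(u)p_{t_0+hu}\,du$. Put $y=b/\sigma$, $r=|y|$ and $\gamma=\frac12\sigma'\operatorname{sgn}(y)$. With $\varphi$ and $\bar\Phi$ the standard normal density and tail function, define

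$$G(c)=\int\bar\Phi(cr)\,\bar p\,dx,\quad f(c)=\int r\varphi(cr)\,\bar p\,dx,\quad g(c)=\int\gamma\varphi''(cr)\,\bar p\,dx. \tag{2.3}$$

Thus $f=-G'$ is an even probability density. Let $c_k$ solve $G(c_k)=1-\tau_k$, and set

$$B_q(h)=\frac1q\sum_{k=1}^q\frac{g(c_k)}{f(c_k)}. \tag{2.4}$$

Finally, let $\mu_2=\int u^2K$, $\nu_0=\int K^2$, and

$$m=\frac{\sigma(0)}2\Big(\frac{\sigma'}{b'}\Big)'(0),\qquad \ell=\sqrt{\frac2\pi}\,\frac{p_{t_0}(0)\sigma(0)}{|b'(0)|}, \tag{2.5}$$

$$\kappa_\alpha=\sum_{k,l\ge1}\frac{\min(k,l)-\alpha}{(k-\alpha)^2(l-\alpha)^2},\qquad v_\alpha=2\nu_0\ell^2\kappa_\alpha .$$

**Theorem 2.1** *Suppose (A1)–(A3) hold.*

*(i) If $q$ is fixed, then $\hat\beta(t_0)\to_P\beta(t_0)+B_q(0)$.*

*(ii) If $q\to\infty$, there are variables $\xi_n\to_L N(0,v_\alpha)$ such that, for every $\varepsilon>0$,*

$$\hat\beta(t_0)-\beta(t_0)=\tfrac12\mu_2\beta''(t_0)h^2+B_q(h)+\sqrt{\frac q{Th}}\;\xi_n+o_P\big(h^2+H^{-1/2+\varepsilon}\big). \tag{2.6}$$

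*(iii) Uniformly in small $h\ge0$,*

$$B_q(h)=-\frac{(1-2\alpha)m}{q}+O(q^{-2}). \tag{2.7}$$

*If $\alpha=1/2$, then $B_q(h)=O(q^{-j})$ for every $j$.*

When $(1-2\alpha)m\ne0$, (2.7) gives a $q_0$ such that $B_q(0)\neq0$ for all $q\ge q_0$.

**Corollary 2.2** *Suppose (A1)–(A3) hold, $(1-2\alpha)m\neq0$ and $q\ge q_0$. Then $\hat\beta(t_0)$ is consistent if and only if $q\to\infty$ and $q/(Th)\to0$.*

**Example 2.3** Let $\alpha=0$, $b(x)=-x$ and $\sigma(x)=2-\cos(\delta x)$. Then $m=-\delta^2/2$, and for small $\delta>0$ one can take $q_0=1$. In this perturbation of the Vasicek model, every fixed number of quantiles gives an inconsistent estimator.

## 3. Asymptotic relative efficiency

Suppose $m_\alpha=(1-2\alpha)m\neq0$. By Theorem 2.1, the second moment of the approximating normal law is

$$\mathrm{AMSE}=\Big\{\tfrac12\mu_2\beta''(t_0)h^2-\frac{m_\alpha}q\Big\}^2+\frac{v_\alpha q}{Th}. \tag{3.1}$$

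When $m_\alpha\beta''(t_0)<0$, the two biases have the same sign. Put $A=\frac12\mu_2|\beta''(t_0)|$ and $E=\{9\sqrt{3A}\,v_\alpha|m_\alpha|/(8T)\}^{2/7}$. Minimizing (3.1) then gives

$$h_{\rm opt}=\sqrt{\frac E{3A}},\qquad q_{\rm opt}\sim\frac{3|m_\alpha|}{2E},\qquad \mathrm{AMSE}_{\rm opt}\sim\frac73E^2 .$$

The next theorem states the rates as limit results.

**Theorem 3.1** *Suppose (A1) and (A2) hold, $T\to\infty$, and $T^{-M}\le\Delta\le T^{-2}$ for some $M$.*

*(i) If $h\sim a_1T^{-1/7}$ and $q\sim a_2T^{2/7}$ with $a_1,a_2>0$, then*

$$T^{2/7}\{\hat\beta(t_0)-\beta(t_0)\}\to_L N\Big(\tfrac12\mu_2\beta''(t_0)a_1^2-\frac{m_\alpha}{a_2},\ \frac{v_\alpha a_2}{a_1}\Big).$$

*(ii) If $m_\alpha\beta''(t_0)<0$, no choice of $h$ and $q\ge q_0$ satisfying (A3) gives $\hat\beta(t_0)-\beta(t_0)=o_P(T^{-2/7})$.*

*(iii) If $\alpha=1/2$, $q\sim T^{\delta}$ and $h=T^{-(1-\delta)/5}$ with $0<\delta<1/2$, then*

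$$T^{2(1-\delta)/5}\{\hat\beta(t_0)-\beta(t_0)\}\to_L N\big(\tfrac12\mu_2\beta''(t_0),\ v_{1/2}\big).$$

The natural benchmark minimizes $\sum_i w_ir(x_i)^2(R_i-a-du_i)^2$. Local least squares estimators of this kind are studied by Fan et al. (2003) and Wang and Xiao (2014). The benchmark has error $O_P(h^2+H^{-1/2})$, as checked in Section 4, and so attains $T^{-2/5}$. Measured by the ratio of squared rates, the efficiency of the usual CQR estimator in case (ii) therefore vanishes like $T^{-8/35}$.

Both variance constants have closed forms. Euler's identity $\sum_{k<l}k^{-1}l^{-2}=\zeta(3)$ gives $\kappa_0=3\zeta(3)$. Over odd $k$ and $l$, the same sum equals $\frac{\pi^2}8\log2-\frac7{16}\zeta(3)$ (see Hoffman, 2019), which gives $\kappa_{1/2}=2\pi^2\log2$.

**Table 3.1: Comparison of the two sets of levels when $m\ne0$**

| Levels | Extra bias | Asymptotic variance | Rate |
|---|---|---|---|
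| $k/(q+1)$ | $-m/q+O(q^{-2})$ | $6\zeta(3)\,\nu_0\ell^2\,q/(Th)$ | $T^{-2/7}$ |
| $(k-\frac12)/q$ | $O(q^{-j})$ for all $j$ | $4\pi^2(\log2)\,\nu_0\ell^2\,q/(Th)$ | $T^{-2/5+\varepsilon}$ |

The difference has a geometric explanation. When $b(X)$ changes sign, the ratio passes through infinity, so its quantiles lie on a circle. The bias of a single quantile is a smooth function on this circle, with mean zero and value $m$ at infinity. The midpoint levels form a complete equally spaced grid on the circle. The usual levels form such a grid with the point at infinity missing.

## 4. Proof of results

We first fix some notation. Write $\langle c\rangle=1+|c|$, and let $C$ denote a generic constant. By (A1), $r(x)\asymp|x|$, the densities $p_t$ have uniformly Gaussian tails, and every moment of $X_s$ is bounded uniformly in $s$ and $T$. Let $f_t,g_t$ be defined by (2.3) with $p_t$ in place of $\bar p$.

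An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(\Delta^D)$ for every $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le\Delta^{-\varepsilon}a$ w.o.p. for every $\varepsilon>0$. Such bounds survive union bounds over $\Delta^{-C}$ events, and (A3) gives $N,q\le\Delta^{-2}$.

We use Freedman's (1975) inequality. A martingale $M$ starting at zero, with increments bounded by $a$ and predictable variation $V$, satisfies

$$P(|M|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2ax)\}.$$

Hence $V\prec v$ implies $M\prec\sqrt v+a$.

**Lemma 4.1** *Theorem 2.1(iii) holds. Moreover, uniformly in small $h$ and $|t-t_0|\le h$,*

$$f(c)\asymp\langle c\rangle^{-2},\qquad |g|\le Cf,\qquad |f_t-f|\le Chf,\qquad |g_t-g|\le Ch, \tag{4.1}$$

$$q^{-1}\sum_k f_t(c_k)/f(c_k)=1+O(h/q). \tag{4.2}$$

*Also, $c^2f(c)\to\ell$ as $|c|\to\infty$ and $h\to0$.*

**Proof.** Since $y'(0)<0$, we can choose a smooth cutoff $\chi$, equal to one near 0 and supported where $y$ is a diffeomorphism. Let $\omega$ and $\tilde\omega$ be the densities of the images under $y$ of $\chi\bar p\,dx$ and $\frac12\sigma'\chi\bar p\,dx$. Both are smooth with compact support. Substituting $y=vz$ gives

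$$f(1/v)=v^2\!\int|z|\varphi(z)\,\omega(vz)\,dz,\qquad g(1/v)=v\!\int\operatorname{sgn}(z)\varphi''(z)\,\tilde\omega(vz)\,dz, \tag{4.3}$$

up to the contributions of $1-\chi$. Those contributions are smooth in $v$ and vanish to infinite order at $v=0$, because $r$ is bounded below on the support of $1-\chi$.

The second integral in (4.3) vanishes at $v=0$, and $\int|z|\varphi=\int|z|\varphi''=\sqrt{2/\pi}$. Thus $f(1/v)/v^2$ and $g(1/v)/v^2$ extend smoothly across zero, with values $\sqrt{2/\pi}\,\omega(0)>0$ and $\sqrt{2/\pi}\,\tilde\omega'(0)$. This proves the first two bounds in (4.1) and the limit of $c^2f(c)$.

Since $\frac{d}{dv}G(1/v)=f(1/v)/v^2$, the map $c\mapsto\tau=1-G(c)$ is a smooth diffeomorphism from the circle $\mathbb R\cup\{\infty\}$ onto $\mathbb R/\mathbb Z$. Hence

$$\Psi(\tau)=g(c)/f(c)$$

is smooth and 1-periodic. Each of its derivatives is bounded uniformly in $h$.

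We need the value of $\Psi$ at zero and its mean. At $x=0$ we have $(\sigma^2\bar p)'=0$, $\sigma^2y'=\sigma b'$ and $(\sigma^2y')'=\sigma b''$. Therefore

$$\Psi(0)=\frac{\tilde\omega'(0)}{\omega(0)}=\frac1{2\bar p(0)}\Big(\frac{\sigma'\cdot\sigma^2\bar p}{\sigma^2y'}\Big)'(0)=m .$$

Also $\int_{-L}^L\varphi''(cr)\,dc=-2L\varphi(Lr)$, so

$$\int_0^1\Psi=\lim_{L\to\infty}\int_{-L}^Lg(c)\,dc=-2\lim_{L\to\infty}\int\operatorname{sgn}(z)\varphi(z)\,\tilde\omega(z/L)\,dz=0 .$$

Put $Q=q+1-2\alpha$ and $a=(1-2\alpha)/(2Q)$. The midpoint rule gives

$$Q^{-1}\sum_k\Psi(\tau_k)=\int_a^{1-a}\Psi+O(q^{-2})=-2am+O(q^{-2}),$$

which is (2.7). If $\alpha=1/2$, the average of $e^{2\pi\mathrm il\tau_k}$ over $k$ vanishes unless $q$ divides $l$. Hence $|B_q(h)|\le\sum_{l\ne0}|\widehat\Psi(lq)|=O(q^{-j})$ for every $j$. This last step is the classical argument for periodic quadrature; see Trefethen and Weideman (2014).

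Finally, $f_t$ and $g_t$ are linear in $p_t$, and $\partial_tp_t$ is also smooth with Gaussian tails. Applying (4.3) to $p_t-\bar p$ gives the remaining bounds in (4.1). It also shows that $(f_t-f)/f$ is a periodic function of $\tau$ with $C^1$ norm $O(h)$. Its mean is $\int(f_t-f)\,dc=0$, which gives (4.2). ∎

In particular, $\langle c_k\rangle\asymp q/\min(k,q+1-k)$. Put

$$e(c)=H^{-1/2}+\langle c\rangle\sqrt\Delta,\qquad e_k=e(c_k),\qquad s_k=(N\langle c_k\rangle)^{-1/2}.$$

Since $N=H/\Delta$, (A3) gives

$$e_k\le C\Delta^{\eta/2},\qquad N^{-1}\le\Delta\le C\Delta^{\eta/2}s_k,\qquad s_k\le Ce_k/\langle c_k\rangle. \tag{4.4}$$

**Lemma 4.2** *Let $J$ be supported in $[-1,1]$, with Lipschitz constant at most $C$ on $\mathbb R$. Let $V_c=a\,r^j\psi(cr)$, where $a=1$ or $a=\gamma$, $j\in\{0,1,2\}$, and $|\psi(z)|+|\psi'(z)|\le Ce^{-z}$ for $z\ge0$. Then, simultaneously for $0\le c\le Cq$,*

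$$\frac1N\sum_iJ(u_i)V_c(x_i)=\int J(u)\,p_{t_0+hu}(V_c)\,du+O_\prec\big(e(c)\langle c\rangle^{-j-1}\big),$$

*where $p_t(V)=\int Vp_t$. The integral is $O(\langle c\rangle^{-j-1})$, and its derivative in $c$ is $O(\langle c\rangle^{-j-2})$.*

**Proof.** The last sentence follows from $r\asymp|x|$. For the expansion we use the standard Poisson equation method. For piecewise continuous $V$, put $\|V\|_*=\int|V|(1+|x|)^{-5}dx$. Define $\Gamma(t,0)=0$ and

$$\partial_x\Gamma(t,x)=\frac2{\sigma^2(x)p_t(x)}\int_{-\infty}^x\{V-p_t(V)\}\,p_t .$$

Then $\beta(t)b\,\partial_x\Gamma+\frac12\sigma^2\partial_x^2\Gamma=V-p_t(V)$. For $x\ge0$, replace $\int_{-\infty}^x$ by $-\int_x^\infty$. If $z$ and $x$ have the same sign and $|z|\ge|x|$, the ratio $p_t(z)/p_t(x)$ and its $t$-derivative are bounded by $C(1+z^2)e^{-(z^2-x^2)/C}$. Consequently

$$|\Gamma|+|\partial_x\Gamma|+|\partial_t\Gamma|\le C\|V\|_*(1+|x|)^8 .$$

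Put $u(s)=(s/T-t_0)/h$ and apply Itô's formula to $J(u(s))\Gamma(s/T,X_s)$ over the window $|u(s)|\le1$. The boundary terms vanish. In every $L^p$, the stochastic integral is $O(\|V\|_*\sqrt H)$ and the time-derivative terms are $O(\|V\|_*)$. Thus

$$\frac1H\int J(u(s))V(X_s)\,ds=\int J(u)\,p_{t_0+hu}(V)\,du+O_\prec(\|V\|_*H^{-1/2}). \tag{4.5}$$

Since $\|V_c\|_*\le C\langle c\rangle^{-j-1}$, it remains to compare the integral with the sum.

Let $\delta=\Delta^{1/2-\varepsilon}$ with $\varepsilon<\eta/2$, so that $c\delta\le1$ eventually. W.o.p., $X$ moves by at most $\delta$ on each sampling interval meeting the window. The function $V_c$ can jump only at zero, and only when $j=0$. Differentiating it elsewhere shows that, for $|x-x'|\le\delta$,

$$|V_c(x)-V_c(x')|\le V^\sharp(x):=C\langle c\rangle^{-j}\big[1\{|x|\le\delta\}+\delta\langle c\rangle(1+|x|)^3e^{-c|x|/C}\big].$$

We have $\|V^\sharp\|_*\le C\delta\langle c\rangle^{-j}$. Applying (4.5) to $|J|$ and $V^\sharp$ bounds the discretization error by $O_\prec(\sqrt\Delta\langle c\rangle^{-j})$. Replacing $J(u(s))$ by $J(u_i)$ costs only $O_\prec(N^{-1}\langle c\rangle^{-j})$.

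This proves the claim for each $c$, with uniform constants. A union bound over a grid of mesh $\Delta^{10}$ makes it simultaneous, because the sum and the integral have $c$-derivatives $O_\prec(1)$. ∎

The individual intercepts fluctuate far more than their average, so we expand the estimating equations and then pair opposite quantiles. Write $r_i=r(x_i)$, $\gamma_i=\gamma(x_i)$ and

$$Z_i=\operatorname{sgn}(y(x_i))\,(W_{(i+1)\Delta}-W_{i\Delta})/\sqrt\Delta .$$

Each $Z_i$ is standard normal and independent of the past at time $i\Delta$. Under (A1), the Itô–Taylor (Milstein) expansion of an increment has remainder $O(\Delta^{3/2})$ in every $L^p$. It gives

$$\sqrt\Delta\,r_iR_i=Z_i+\sqrt\Delta\{\beta(t_i)r_i+\gamma_i(Z_i^2-1)\}+O_\prec(\Delta). \tag{4.6}$$

Put $\theta_i=\beta(t_i)-\beta(t_0)-du_i$. For $j=0,1$, define $U_j=\sum_iw_iu_i^j$ and

$$\begin{aligned}
A_j(c,d)&=\sum_iw_iu_i^j\,1\{\sqrt\Delta(R_i-\beta(t_0)-du_i)>c\},\\
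\hat G_j(c)&=\sum_iw_iu_i^j\,\bar\Phi(cr_i),\\
M_j(c)&=\sum_iw_iu_i^j\,[1\{Z_i>cr_i\}-\bar\Phi(cr_i)],\\
\hat D_j(c,d)&=\sum_iw_iu_i^j\,[\theta_ir_i\varphi(cr_i)+\gamma_i\varphi''(cr_i)].
\end{aligned}$$

**Lemma 4.3** *We have $M_j(c_k)\prec s_k$. Simultaneously for all $k$, $|d|\le1$ and $|c-c_k|\le\Delta^{\eta/3}\langle c_k\rangle$,*

$$A_j(c,d)=\hat G_j(c)+M_j(c_k)+\sqrt\Delta\,\hat D_j(c,d)+O_\prec(\Delta^{\eta/6}s_k).$$

**Proof.** The martingale $M_j(c_k)$ has increments at most $C/N$. Its predictable variation is at most $CN^{-1}\hat G_0(|c_k|)\prec s_k^2$, by Lemma 4.2. Freedman's inequality gives the first claim.

Let $E_i$ be the event in the definition of $A_j$. For the second claim we must show that

$$\sum_iw_iu_i^j\,[1_{E_i}-1\{Z_i>c_kr_i\}]=\hat G_j(c)-\hat G_j(c_k)+\sqrt\Delta\,\hat D_j(c,d)+O_\prec(\Delta^{\eta/6}s_k). \tag{4.7}$$

Take $\Lambda=\Delta^{-\varepsilon}$ with $\varepsilon$ small. W.o.p., $|Z_i|\le\Lambda$, $r_i\le\Lambda$, and the remainder in (4.6) is at most $\Delta\Lambda$, throughout the window.

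Put $I_i=1\{\langle c_k\rangle r_i\le4\Lambda\}$. If $I_i=0$, then $cr_i$ and $c_kr_i$ have the same sign and modulus at least $2\Lambda$. These indices contribute zero to the left side of (4.7) and $O(e^{-\Lambda})$ to the right side. Lemma 4.2 with $\psi(z)=e^{-z}$ and $c=\langle c_k\rangle/(4\Lambda)$ gives $\sum w_iI_i\le C\Lambda/\langle c_k\rangle$ w.o.p.

For $I_i=1$, define the predictable thresholds

$$z_i^\pm=cr_i-\sqrt\Delta\{\theta_ir_i+\gamma_i(c^2r_i^2-1)\}\pm\Delta\Lambda^4 .$$

The terms of order $\sqrt\Delta$ affect $E_i$ only when $|Z_i-cr_i|\le C\sqrt\Delta\Lambda^2$. In that case $|Z_i^2-c^2r_i^2|\le C\sqrt\Delta\Lambda^3$. Hence (4.6) gives

$$1\{Z_i>z_i^+\}\le1_{E_i}\le1\{Z_i>z_i^-\}.$$

These bounds remain valid when $z_i^\pm$ is evaluated at the point nearest to $(c,d)$ in a fixed grid of mesh $\Delta^{10}$.

Treat positive and negative $u_i$ separately, and substitute either bound into (4.7). At a grid point, the martingale part of the resulting sum has predictable variation at most

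$$CN^{-1}\sum_iw_iI_i\,|z_i^\pm-c_kr_i|\le C\Lambda^3\Delta^{\eta/3}s_k^2\quad\text{w.o.p.}$$

By Freedman's inequality and a union bound, it is $O_\prec(\Lambda^2\Delta^{\eta/6}s_k)$ over the whole grid. For the compensator, Taylor's formula gives

$$\bar\Phi(z_i^\pm)=\bar\Phi(cr_i)+\sqrt\Delta\,[\theta_ir_i\varphi(cr_i)+\gamma_i\varphi''(cr_i)]+O(\Delta\Lambda^4).$$

Now (4.7) follows from (4.4), since $\varepsilon$ is arbitrary. ∎

### Proof of Theorem 2.1

Part (iii) was proved in Lemma 4.1. We prove (i) and (ii) in five steps.

*Step 1: locating the intercepts.* For $|d|\le1$, let $\hat a_k(d)$ be any minimizers of (2.2) with the slope held at $d$. Put $\hat c_k=\sqrt\Delta\{\hat a_k(d)-\beta(t_0)\}$. All bounds in Steps 1 and 2 are simultaneous in $k$ and $d$.

The transition laws of $X$ have no atoms, so almost surely no three points $(u_i,R_i)$ are collinear. The first-order condition therefore reads

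$$A_0(\hat c_k,d)=(1-\tau_k)U_0+O(1/N). \tag{4.8}$$

Here $U_0=1+O(1/N)$. On the interval in Lemma 4.3, Lemmas 4.2 and 4.3 together with (4.4) give

$$A_0(c,d)=G(c)+O_\prec(e_k/\langle c_k\rangle).$$

Negative $c$ is covered by the symmetry of $\varphi$. Since $A_0$ is nonincreasing in $c$ and $-G'\asymp\langle c\rangle^{-2}$, it follows that

$$|\hat c_k-c_k|\prec e_k\langle c_k\rangle. \tag{4.9}$$

In particular, $\hat c_k$ lies in that interval w.o.p.

*Step 2: pairing opposite quantiles.* Let $k'=q+1-k$, so that $c_{k'}=-c_k$. Put

$$\bar a_k=\frac{\hat c_k+\hat c_{k'}}{2\sqrt\Delta},\qquad \bar M_{jk}=\frac{M_j(c_k)+M_j(-c_k)}{2\sqrt\Delta}\prec(H\langle c_k\rangle)^{-1/2}.$$

The deterministic counterparts of $-\hat G_j'$ and $\hat D_j$ are

$$F_j(c)=\int K(u)u^jf_{t_0+hu}(c)\,du,$$

$$D_j(c,d)=\int K(u)u^j\big[\{\beta(t_0+hu)-\beta(t_0)-d\,u\}f_{t_0+hu}(c)+g_{t_0+hu}(c)\big]\,du .$$

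By Lemma 4.2 and (4.9), at every $c$ between $\hat c_k$ and $-\hat c_{k'}$,

$$-\hat G_j'(c)=F_j(c_k)+O_\prec(e_kf(c_k)),\qquad \hat D_j(c,d)=D_j(c_k,d)+O_\prec(e_k/\langle c_k\rangle).$$

Moreover, $\hat G_j(c)+\hat G_j(-c)=U_j$ exactly, and $\hat D_j$ is even in $c$. Adding the expansions of Lemma 4.3 for $k$ and $k'$ and using the mean value theorem gives

$$\begin{aligned}
\frac{A_j(\hat c_k,d)+A_j(\hat c_{k'},d)-U_j}{2\sqrt\Delta}
={}&-\{F_j(c_k)+O_\prec(e_kf(c_k))\}\,\bar a_k\\
&+\bar M_{jk}+D_j(c_k,d)+O_\prec(\varrho_k),
\end{aligned} \tag{4.10}$$

where, by (4.4), we may take

$$\varrho_k=H^{-1/2}\big(\langle c_k\rangle^{-1}+\Delta^{\eta/6}\langle c_k\rangle^{-1/2}\big).$$

For $j=0$, the left side is $O(\varrho_k)$ by (4.8). Also $F_0=f$ and $|D_0|\le Cf$. Solving for $\bar a_k$, we obtain

$$f(c_k)\,\bar a_k=\bar M_{0k}+D_0(c_k,d)+O_\prec(\varrho_k). \tag{4.11}$$

*Step 3: the common slope.* Let $S(d)$ be the average over $k$ of the left side of (4.10) with $j=1$. By (4.1) and the symmetry of $K$, we have $F_1=O(hf)$ and $D_1=-d\mu_2f+O(h)$. Also $e_kf(c_k)\le CH^{-1/2}$, and (4.11) gives $\bar a_k=O(1)+O_\prec(H^{-1/2}/f(c_k))$. Therefore

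$$S(d)=-d\mu_2\,\frac1q\sum_kf(c_k)+O(h)+O_\prec(H^{-1/2}),$$

where $q^{-1}\sum f(c_k)$ is bounded away from zero.

Minimizing (2.2) over the intercepts gives a convex function of $d$. Any subgradient of this function is the $d$-component of a subgradient of (2.2) at $(\hat a(d),d)$. It thus equals $-q\sqrt\Delta\,S(d)+O(q/N)$. Take $d_0=C_1h+\Delta^{-\varepsilon}H^{-1/2}$, with $C_1$ large and $\varepsilon$ small. W.o.p. the subgradients are positive at $d_0$ and negative at $-d_0$. Hence

$$|\hat d|\le C_1h+O_\prec(H^{-1/2}). \tag{4.12}$$

*Step 4: averaging.* By (4.2) and Taylor's formula for $\beta$,

$$\frac1q\sum_k\frac{D_0(c_k,d)}{f(c_k)}=B_q(h)+\tfrac12\mu_2\beta''(t_0)h^2+o(h^2)+O\Big(\frac{(h+|d|)h}q\Big).$$

Further, $q^{-1}\sum\langle c_k\rangle\le C\log(2q)$ and $q^{-1}\sum\langle c_k\rangle^{3/2}\le C\sqrt q$. Divide (4.11) by $f(c_k)$, set $d=\hat d$, and average over $k$. Using (4.12), we find

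$$\begin{aligned}
\hat\beta(t_0)-\beta(t_0)={}&B_q(h)+\tfrac12\mu_2\beta''(t_0)h^2+\Xi+o(h^2)\\
&+O_P(h^2/q)+O_\prec\big(H^{-1/2}+\Delta^{\eta/6}\sqrt{q/H}\big),
\end{aligned} \tag{4.13}$$

where $\Xi=q^{-1}\sum_k\bar M_{0k}/f(c_k)$. For fixed $q$, we have $\Xi\prec H^{-1/2}$ and $B_q(h)\to B_q(0)$. This proves (i).

*Step 5: the normal limit.* Let $q\to\infty$. For $k\le(q+1)/2$, put $L_k=1/\{qf(c_k)\}$, halved when $c_k=0$. Then, almost surely,

$$\sqrt{H/q}\;\Xi=\sqrt{N/q}\,\sum_iw_i\operatorname{sgn}(Z_i)\sum_{k\le(q+1)/2}L_k\,1\{|Z_i|>|c_k|r_i\}.$$

By Lemma 4.1, $L_k\le Cq/k^2$, and $L_k/q\to\ell/(k-\alpha)^2$ for each fixed $k$. The increments of this martingale are thus at most $C\sqrt{q/N}\to0$. Its predictable variation is

$$\frac2q\sum_{k,l}L_kL_l\,\frac1N\sum_iK^2(u_i)\,\bar\Phi(|c_{k\wedge l}|r_i)=\{1+o_P(1)\}\,\frac{2\nu_0}q\sum_{k,l}L_kL_l\,\tau_{k\wedge l}.$$

The equality uses Lemma 4.2 and (4.1), whose relative errors tend to zero uniformly in $k$ and $l$. By dominated convergence, the right side tends to $2\nu_0\ell^2\kappa_\alpha=v_\alpha$.

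The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives $\sqrt{H/q}\,\Xi\to_LN(0,v_\alpha)$. Absorb the last remainder of (4.13) into $\xi_n$. Since $H\ge\Delta^{-\eta}$, a term $O_\prec(H^{-1/2})$ is $o_P(H^{-1/2+\varepsilon})$. This proves (ii). ∎

### Proof of Corollary 2.2 and Example 2.3

Sufficiency follows from (2.6) and (2.7). If $q\not\to\infty$, then $q$ is constant along a subsequence, and Theorem 2.1(i) gives inconsistency. If $q\to\infty$ but $q/H$ is bounded below along a subsequence, then $\sqrt{H/q}\{\hat\beta(t_0)-\beta(t_0)\}\to_LN(0,v_\alpha)$ along it. This again excludes consistency.

In the example, take $h=0$ and let $\delta\to0$. Then $\sigma\to1$, $\sigma'/\delta^2\to x$, and $p_{t_0}$ tends to a centred normal density. The convergence is locally uniform with all derivatives, and the tails are uniformly Gaussian. By (2.3) and (4.3), $\Psi/\delta^2$ converges in $C^1$. After rescaling $c$, with $Y$ standard normal and $c=-\cot\pi\tau$, the limit is

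$$-\frac12\,\frac{\mathbb E\,|Y|\varphi''(cY)}{\mathbb E\,|Y|\varphi(cY)}=-\frac12\,\frac{c^2-1}{c^2+1}=-\frac12\cos2\pi\tau .$$

Now $\sum_{k=1}^q\cos\{2\pi k/(q+1)\}=-1$. For any periodic function of mean zero, the sum over these nodes is bounded by a constant times its $C^1$ norm. Hence $qB_q(0)/\delta^2\to1/2$ uniformly in $q\ge1$. ∎

### Proof of Theorem 3.1

The choices in (i) and (iii) satisfy (A3), and both statements follow by substitution in Theorem 2.1.

For (ii), suppose the error is $o_P(T^{-2/7})$. Corollary 2.2 forces $q\to\infty$. Put $\epsilon_n=h^2+q^{-1}+\sqrt{q/H}$. A sum of positive terms dominates each of their weighted geometric means, so

$$\epsilon_n\ge(h^2)^{1/7}(q^{-1})^{2/7}\big(\sqrt{q/H}\big)^{4/7}=T^{-2/7},\qquad \epsilon_n\ge H^{-1/3}.$$

The remainder in (2.6) is therefore $o_P(\epsilon_n)$. Along a subsequence, $\{\hat\beta(t_0)-\beta(t_0)\}/\epsilon_n$ converges to a possibly degenerate normal law. Because the two biases have the same sign, its mean and variance are not both zero. This contradicts the assumed rate. ∎

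It remains to check the least squares bound used in Section 3. By Lemma 4.2 with $c=0$, the matrix $\sum w_ir_i^2(1,u_i)^{\mathsf T}(1,u_i)$ has a positive definite limit. By (4.6),

$$r_i^2\{R_i-\beta(t_i)\}=r_iZ_i/\sqrt\Delta+r_i\gamma_i(Z_i^2-1)+O_\prec(\sqrt\Delta).$$

The first two terms are martingale differences, so the weighted sums of the left side are $O_P(H^{-1/2})$. Linearizing $\beta$ adds $O_P(h^2)$, which gives the bound.

## References

Armstrong, J. and Brigo, D. (2018). *Intrinsic stochastic differential equations as jets.* Proc. R. Soc. A, **474**: 20170559.

Csörgő, S., Horváth, L. and Mason, D. M. (1986). *What portion of the sample makes a partial sum asymptotically stable or normal?* Probab. Theory Related Fields, **72**: 1–16.

Fan, J., Jiang, J., Zhang, C. and Zhou, Z. (2003). *Time-dependent diffusion models for term structure dynamics.* Statistica Sinica, **13**: 965–992.

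Freedman, D. A. (1975). *On tail probabilities for martingales.* Ann. Probab., **3**: 100–118.

Hall, P. and Heyde, C. C. (1980). *Martingale limit theory and its application.* Academic Press, New York.

Hoffman, M. E. (2019). *An odd variant of multiple zeta values.* Commun. Number Theory Phys., **13**: 529–567.

Hurwicz, L. (1950). *Least-squares bias in time series.* In Statistical Inference in Dynamic Economic Models (T. C. Koopmans, ed.). Wiley, New York.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72**: 49–69.

Koo, B. and Linton, O. (2012). *Estimation of semiparametric locally stationary diffusion models.* J. Econometrics, **170**: 210–233.

Kulyk, O. M. and Masuda, H. (2026). *LAD estimation of locally stable SDE.* arXiv:2603.28564.

Li Wei (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

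Sun, J., Gai, Y. and Lin, L. (2013). *Weighted local linear composite quantile estimation for the case of general error distributions.* J. Statist. Plann. Inference, **143**: 1049–1063.

Trefethen, L. N. and Weideman, J. A. C. (2014). *The exponentially convergent trapezoidal rule.* SIAM Rev., **56**: 385–458.

Wang, J. and Xiao, Q. (2014). *Local polynomial estimations of time-varying coefficients for local stationary diffusion models.* J. Inequal. Appl., **2014**: 17.

Zieliński, R. (1999). *A median-unbiased estimator of the AR(1) coefficient.* J. Time Ser. Anal., **20**: 477–481.

Zou, H. and Yuan, M. (2008). *Composite quantile regression and the oracle model selection theory.* Ann. Statist., **36**: 1108–1126.
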